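# A Dichotomy for Adam at Degenerate Minima in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (2026) showed that Adam with a constant learning rate converges locally and linearly on the scalar loss $x^k/k$, where gradient descent is sublinear. We determine which convex analytic losses share this behavior. The answer holds in any dimension, in generic coordinates, and for convergence that survives arbitrarily small relative errors in the gradient and the update. If the loss grows like the $k$-th power of the distance to its minimizers, with one order $k\ge4$ in all directions, then shuffled mini-batch Adam with a small constant learning rate and $\beta_2$ near 1 converges globally at the exact rate $\beta_2^{1/(2(k-2))}$. At every other degenerate minimum, linear convergence has probability zero. This holds for every initial point that is not a minimizer, all $0<\beta_1<\sqrt{\beta_2}$, every $\varepsilon\ge0$, and every schedule whose consecutive ratios are bounded below. If the Hessian is singular but nonzero, Adam with $\varepsilon=0$ and a slowly decaying schedule converges at most polynomially fast. Both halves follow from theorems that do not require convexity.

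## 1 Introduction

Adam (Kingma & Ba, 2015) often trains neural networks faster than gradient descent (GD), but general convergence theory does not explain why. Adam can fail on convex problems (Reddi et al., 2018), and its standard guarantees give sublinear rates with decaying learning rates (Zhang et al., 2022).

Bai et al. (2026) proposed degeneracy of the loss as an explanation. On $x^k/k$ with $k\ge4$, the second moment stops following the squared gradient and decays like $\beta_2^t$. The effective learning rate then grows exponentially, and convergence is linear. Their Adam theorem is local, deterministic and one-dimensional. They leave mini-batches and coupled high-dimensional losses open, and with them their motivating question: **on which degenerate losses does Adam have this advantage?**

Three examples in the plane show what is at stake:

$$
(x-y)^4+(x+y)^4,\qquad (x-y)^4+(x+y)^6,\qquad \tfrac14(x-y)^2+\tfrac1{16}(x+y)^4 .
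$$

The Hessian vanishes at the minimizer in the first two, so the scalar theory suggests linear convergence for both. Bai et al. study the third numerically and suggest that learning rate decay can remove its spikes while keeping the speedup. We prove that only the first example has a linear rate that survives small relative errors.

The contributions are as follows.

- **(i)** We classify degenerate convex analytic problems. In generic coordinates, Adam has a robust linear rate exactly when all directions transverse to the minimizers are equally flat (Theorem 4.1).
- **(ii)** On that class, and on a nonconvex extension, we prove global convergence of shuffled mini-batch Adam, with matching upper and lower bounds at every iteration (Theorem 5.1).
- **(iii)** When a flatter direction is coupled to steeper ones, we rule out linear convergence for all standard hyperparameters and schedules. This result covers nonconvex losses and manifolds of minimizers (Theorem 6.1).

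## 2 Related Works

**Linear Convergence of Adam.** The closest work is Bai et al. (2026), to whom the decoupling mechanism and the value of the rate are due. Vaswani et al. (2026) analyze deterministic Adam when $\|\nabla^2L\|\le H_0+H_1L$. Their linear phase ends at a loss of order $H_0/H_1$, and a minimum of finite order requires $H_0>0$. Gronich & Vardi (2026) obtain a loss rate determined by $\beta_2$ for continuous-time full-batch Adam on homogeneous classifiers. Non-convergence for non-vanishing learning rates under persistent noise is proved by Dereich et al. (2024). Our errors vanish together with the gradient and the step.

**Step Sizes for Degenerate Minima.** Ho et al. (2022) prove that GD with a prescribed exponentially increasing step converges linearly under a homogeneity condition. Our condition (H) is a finite-sum variant of theirs. For Adam, one must also control a preconditioner that the trajectory itself generates. Davis et al. (2024) and Davis & Drusvyatskiy (2026) obtain nearly linear rates under quartic growth by mixing short gradient steps with Polyak steps. The third example above is therefore not hard for every first-order method.

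**Dependence on Coordinates.** Xie et al. (2024) and Maes et al. (2024) show experimentally that rotations can slow Adam down. Podorozhny (2026) relates stalling to coupled ill-conditioning. Our results give a setting in which a rotation provably destroys a linear rate.

| Work | Method | Losses | Conclusion |
|---|---|---|---|
| Ho et al. | GD with growing step | Homogeneous, locally convex | Local linear rate |
| Bai et al. | Full-batch Adam | Scalar, order $k$ | Local linear rate |
| Vaswani et al. | Full-batch Adam | Curvature affine in the loss | Linear phase |
| Gronich & Vardi | Continuous-time Adam | Exponential tails | Asymptotic loss rate |
| This paper | Mini-batch Adam | Convex analytic, any dimension | Global rate and a converse |

## 3 Preliminaries and Problem Setup

### 3.1 The Model Problem: Degenerate Minima in Several Variables

Let $L=\frac1n\sum_{i=1}^nL_i$, where the batch losses $L_i:\mathbb R^d\to[0,\infty)$ are $C^2$. Full-batch training is the case $n=1$.

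A **convex analytic problem of order $k$** consists of convex real-analytic $L_i$ with a common zero, at which the Taylor series of each $L_i$ begins with a nonzero form $P_i$ of degree $k$. For $n=1$ this covers every nonconstant convex analytic function that attains its minimum, once the minimum value is subtracted.

The zero set $M$ of such an $L$ is an affine subspace. Indeed, it is convex, and an analytic function that vanishes on a segment vanishes on the whole line. A convex function that is bounded on a line is constant on all parallel lines, so each $L_i$ is invariant under translations along $M$. In particular, $k$ and $P_i$ do not depend on the chosen zero. The order $k$ is even, and each $P_i$ is convex and nonnegative.

The problem is **isotropic** if $L(x)\ge c\operatorname{dist}(x,M)^k$ near $M$ for some $c>0$, and **anisotropic** otherwise. Isotropy with $k=2$ is ordinary quadratic growth, under which GD already converges linearly. We call all other problems **degenerate**.

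### 3.2 Algorithm Specifications

**Adam.** Start from $x_1$ with $m_0=v_0=0$. With coordinatewise operations and the convention $0/0=0$, set

$$
\begin{aligned}
g_t&=(1+\zeta_t)\nabla L_{i_t}(x_t),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\Delta_t&=-\eta_t\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon},\qquad x_{t+1}=x_t+(1+\xi_t)\Delta_t .
\end{aligned}
$$

Here $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$.

**Batches.** The sequence $(i_t)$ is fixed in advance. A random sequence independent of the errors is handled by conditioning. The sequence is **shuffled** if each epoch $i_{qn+1},\dots,i_{qn+n}$ is a permutation of $1,\dots,n$.

**Relative Errors.** The coordinates of $\zeta_t$ and $\xi_t$ lie in $[-u,u]$, where $u\le1/2$. Exact Adam is the case $u=0$. Our convergence theorem allows arbitrary errors of small size, including none.

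Our impossibility theorems use **random errors**, whose coordinates are independent and uniform on $[-u,u]$. Any $u>0$ is allowed, however small. This model is in the spirit of smoothed analysis (Spielman & Teng, 2004) and probabilistic rounding analysis (Higham & Mary, 2019).

**Schedules.** A deterministic positive schedule is **admissible** if $\inf_t\eta_{t+1}/\eta_t>0$. This includes warm-up, periodic schedules, and polynomial, stepwise and geometric decay. A schedule is **slowly decaying** if it is nonincreasing and there are $c>0$ and $\rho>\sqrt{\beta_2}$ with $\eta_{t+s}\ge c\rho^s\eta_t$ for all $t,s$.

## 4 Adam Convergence at Degenerate Minima

**Theorem 4.1 (Dichotomy).** Consider a degenerate convex analytic problem of order $k$ with shuffled batches.

**(i) Isotropic case.** In any orthonormal coordinates, the following holds for almost every $x_1$, every $\beta_1\in[0,1)$ and every $A>0$. If $\varepsilon=0$, the constant learning rate $\eta$ and the error size $u\ge0$ are small enough, and $0<1-\beta_2\le A\eta$, then $x_t$ converges to some $x_\infty\in M$ and

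$$
\lim_{t\to\infty}\|x_t-x_\infty\|^{1/t}=\beta_2^{\frac1{2(k-2)}} .
$$

**(ii) Anisotropic case.** After Haar-almost every orthogonal change of coordinates, the following holds. Take any $x_1\notin M$, any $0<\beta_1<\sqrt{\beta_2}<1$, any $\varepsilon\ge0$, any admissible schedule, and random errors of any size $u\in(0,1/2]$. Then almost surely

$$
\limsup_{t\to\infty}L(x_t)^{1/t}\ge1 .
$$

If $\varepsilon=0$ and the learning rate is constant, then almost surely $x_t$ does not converge. If $k=2$, $\varepsilon=0$ and the schedule is slowly decaying, then almost surely $\limsup_t t^qL(x_t)=\infty$ for some finite $q$.

Appendix C derives this from the two more general theorems below.

**Remark 4.2 (The Three Examples).** The first example of the introduction falls under (i). The other two satisfy the hypotheses of Theorem 6.1 as written, so (ii) applies to them without further rotation. Thus a vanishing Hessian does not suffice for Adam to converge. On the third example, no admissible schedule restores the linear rate.

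**Remark 4.3 (Why the Qualifications Appear).** On $x^4+y^6$, Adam splits into two scalar runs, and both converge linearly by (i). So (ii) cannot hold in all coordinates. On the third example, exact Adam started on the line $x=y$ stays there and sees only a scalar quartic. So without errors, (ii) cannot hold for all initial points.

## 5 One Order of Degeneracy: Global Linear Convergence

Let $k>2$ be real and put $\ell=L^{1/k}$. Assume there are $\mu,K>0$ such that, on $\{L\le4L(x_1)\}$ and for every $i$,

$$
\|\nabla L\|\ge\mu\ell^{k-1},\qquad \|\nabla L_i\|\le K\ell^{k-1},\qquad \|\nabla^2L_i\|\le K\ell^{k-2}. \tag{H}
$$

Neither convexity nor a unique minimizer is required. Examples include every positive definite form of degree $k$, and $\ell_k$ regression with an exact solution and any batch size.

**Theorem 5.1 (Global Rate of Mini-Batch Adam).** Assume (H), and assume that for each $j$ some $\partial_jL_i(x_1)$ is nonzero. Fix $\beta_1\in[0,1)$ and $A>0$, and let $\varepsilon=0$. There are $\eta_0,u_0>0$ such that the following holds whenever $\eta_t\equiv\eta\le\eta_0$ and $0<1-\beta_2\le A\eta$. For every shuffled sequence and all errors of size at most $u_0$, the iterates converge to a zero $x_\infty$ of $L$. Moreover, for all $t\ge1$,

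$$
\|x_t-x_\infty\|\asymp L(x_t)^{1/k}\asymp
\Bigg(1+\eta^{3/2}\sum_{s=1}^t\sqrt{\frac{\beta_2^{-s}-1}{1-\beta_2}}\Bigg)^{-\frac1{k-2}} .
$$

The thresholds and implied constants depend only on the losses, $x_1$, $\beta_1$ and $A$.

The proof is in Appendix A.

**Why the Preconditioner Stays Well Conditioned.** Each coordinate has its own effective learning rate, and these rates could drift apart. The proof bounds the increase of $\log\max_j(\beta_2^{-t}v_{t,j})$ by a constant times the decrease of $L^{2/k}$. This constant does not depend on the current conditioning. The bound telescopes, so the effective learning rates remain comparable for all time.

**Remark 5.2 (Separation from Gradient Descent).** Near a zero, (H) shows that a gradient step with bounded learning rate changes $\ell$ by $O(\ell^{k-1})$. It therefore changes $\ell^{2-k}$ by $O(1)$. Mini-batch GD needs $\Omega(\delta^{-(k-2)})$ steps to reach $\ell\le\delta$, while Adam needs $O(\log(1/\delta))$.

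## 6 Mixed Orders of Degeneracy: Loss of the Linear Rate

Let $d\ge2$, let $k\ge2$ be an integer, and let $M\subset\mathbb R^d$ be an embedded $C^2$ submanifold, possibly a point. Suppose the $L_i$ are $C^{k+1}$ and vanish on $M$ together with all derivatives of order below $k$. Write $P_{i,p}$ for the degree-$k$ Taylor term of $L_i$ at $p$. Assume the following at every $p\in M$.

- **(F1) A flatter direction.** There is a unit vector $\nu\perp T_pM$ such that $P_{i,p}(z+s\nu)=P_{i,p}(z)$ for all $i,z,s$.
- **(F2) Coupling.** For each $i$, draw an edge $l\to j$ when $\partial_l^{k-1}\partial_jL_i(p)\ne0$. The resulting directed graph on $\{1,\dots,d\}$ is strongly connected.

For $k=2$, these conditions say that $\ker\nabla^2L(p)$ is larger than $T_pM$ and that the batch Hessians are irreducible.

**Theorem 6.1 (Speed Limits for Adam).** Assume (F1) and (F2). Take $x_1\notin M$, $0<\beta_1<\sqrt{\beta_2}<1$, any batch sequence, and random errors. Let $\mathcal C$ be the event that $x_t$ converges to a point of $M$.

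**(i)** For every $\varepsilon\ge0$ and every admissible schedule,

$$
\mathbb P\Big(\mathcal C,\ \limsup_t\operatorname{dist}(x_t,M)^{1/t}<1\Big)=0 .
$$

**(ii)** If $\varepsilon=0$ and the learning rate is constant, then $\mathbb P(\mathcal C)=0$.

**(iii)** If $k=2$, $\varepsilon=0$ and the schedule is slowly decaying, then

$$
\mathbb P\Big(\mathcal C,\ \operatorname{dist}(x_t,M)=O(t^{-q})\text{ for every }q\Big)=0 .
$$

The proof is in Appendix B.

**Why Adam Cannot Follow the Flatter Direction.** To converge linearly from distance $R$, Adam must sometimes take steps of length about $R$. The errors in such steps have two effects. They spread the position along $\nu$ over a length of about $uR$. They also keep every gradient coordinate at about $R^{k-1}$, which hides the terms of size $R^k$ that locate the minimizer along $\nu$. For a long time the run is then statistically close to a run on the forms $P_{i,p}$. That run cannot correct a displacement along $\nu$.

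Parts (ii) and (iii) also use the following version, with momentum, of the decoupling lemma of Bai et al.

**Lemma 6.2 (Small Steps Force Decoupling).** For every $\rho_1>\sqrt{\beta_2}$ there is $r_*>0$ with the following property. If $|m_{s,j}|\le r_*\sqrt{v_{s,j}}$ for $s=t$ and $s=t+1$, then $v_{t+1,j}\le\rho_1^2v_{t,j}$.

*Proof.* Since $v_t\le v_{t+1}/\beta_2$, we have

$$
(1-\beta_1)|g_{t+1,j}|\le|m_{t+1,j}|+|m_{t,j}|\le Cr_*\sqrt{v_{t+1,j}} .
$$

Hence $v_{t+1,j}\le\beta_2v_{t,j}+Cr_*^2v_{t+1,j}$. Take $r_*$ small. ∎

**Remark 6.3 (Overparameterized Models).** Let $L_i=\frac12(F_i(x)-y_i)^2$ for a smooth model. Then (F1) says that the kernel of the model's Jacobian is larger than $T_pM$, and (F2) says that no $\nabla F_i(p)$ has a zero entry.

For example, take a quadratic network $F_i(U)=\|U^\top a_i\|^2$ with labels $a_i^\top X_*a_i$, where $X_*\succeq0$ has rank smaller than both dimensions of $U$. On $\{UU^\top=X_*\}$, condition (F1) holds with $\nu=yz^\top$ for unit vectors satisfying $U^\top y=0$ and $Uz=0$. The theorem applies to the open part of this manifold where all $a_i$ and $U^\top a_i$ have nonzero entries.

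## 7 Discussion and Conclusion

**Relevance to Deep Learning Optimization.** Many small Hessian eigenvalues do not by themselves give Adam an exponential advantage. At a minimum where flat and curved directions are coupled, Theorem 6.1 excludes a linear rate. An explanation of Adam's success through degeneracy must therefore use more: alignment with the coordinates, a transient phase, or curvature that vanishes at one common order.

**Limitations.** We do not prove the converse for exact arithmetic and almost every initial point. Theorem 6.1(iii) does not identify the best polynomial exponent, so it leaves room for a polynomial gain over GD. Theorem 5.1 does not cover sampling with replacement, and its thresholds depend on the initial point.

**Conclusion.** For degenerate convex analytic problems in generic coordinates, isotropy is necessary and sufficient for Adam to have a robust linear rate. When it holds, the scalar rate of Bai et al. persists globally, in every dimension and for every batch size.

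## Appendix A. Proof of the Global Rate, Theorem 5.1

Constants $c,C>0$ depend only on the losses, $x_1$, $\beta_1$ and $A$. By (H), $\|\nabla\ell\|\le K$ wherever $0<L\le4L(x_1)$. Hence there is $c_0>0$ such that

$$
0<L(x)\le2L(x_1),\quad \|y-x\|\le c_0\ell(x)\quad\Longrightarrow\quad \tfrac12L(x)\le L(y)\le2L(x). \tag{1}
$$

Write $\ell_t=\ell(x_t)$ and define

$$
a_t=\sum_{s\le t}\beta_2^{-s},\quad w_t=\sum_{s\le t}\beta_2^{-s}g_s^2,\quad W_t=\max_jw_{t,j},\quad b_t=\sqrt{a_t/W_t},\quad \sigma_t=b_t\ell_t^{k-2}.
$$

Then $\hat v_t=w_t/a_t$, and each $w_{t,j}$ is nondecreasing in $t$.

**Step 1: The initial phase.** Choose a ball $U$ about $x_1$, of radius at most $c_0\ell_1$, such that for each $j$ some fixed batch has $|\partial_jL_i|\ge c$ on $U$. Suppose $t\le1/\eta$ and $x_1,\dots,x_t\in U$. The weights $\beta_2^{-s}$ for $s\le t$ then lie in $[1,C]$, and $|\hat m_{t,j}|\le\max_{s\le t}|g_{s,j}|\le C$.

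For $t\ge n$, shuffling gives $\hat v_{t,j}\ge c$. For $t<n$, we have $\hat v_{t,j}\ge c\max_{s\le t}g_{s,j}^2$. In both cases $\|x_{t+1}-x_t\|\le C\eta$.

For small $\eta$, the iterates therefore stay in $U$ up to a time $T\equiv1\pmod n$ with $c/\eta\le T\le1/\eta$. At that time,

$$
\ell_T\asymp1,\qquad a_T\asymp w_{T,j}\asymp1/\eta,\qquad \sigma_T\le C,\qquad \|m_T\|\le C\ell_T^{k-1}. \tag{2}
$$

For every $t\ge T$ we also have

$$
\frac{a_{t+1}-a_t}{a_t}=\Big(\sum_{s=1}^t\beta_2^s\Big)^{-1}\le C\eta. \tag{3}
$$

**Step 2: One block of epochs.** Let $N$ be a multiple of $n$. We prove by induction over $t=T,T+N,T+2N,\dots$ that

$$
0<L(x_t)\le2L(x_1),\quad \|m_t\|\le C_m\ell_t^{k-1},\quad \sigma_t\le S,\quad W_t\le\kappa^2\min_jw_{t,j}. \tag{4}
$$

The parameters are chosen in the order $C_m,S,\kappa,N,u_0,\eta_0$. In Steps 2 and 3, the constants $c,C$ do not depend on $S,\kappa,N$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $t$, when $S,\kappa,N$ are fixed. By (1) and (2), statement (4) holds at $T$ if $C_m,S,\kappa$ are large enough.

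Assume (4) at time $t$. Put $H_s=\operatorname{diag}(\hat v_{s,j}^{-1/2})$, so that $b_tI\preceq H_t\preceq\kappa b_tI$. By (3) and the monotonicity of $w$, we have $H_s\preceq(1+o(1))H_t$ for $t\le s\le t+N$.

While the iterates stay within $c_0\ell_t$ of $x_t$, (1) gives $\|g_s\|\le C_1\ell_t^{k-1}$ with $C_1=3K$. Take $C_m\ge4C_1$. Then $\|m_s\|\le C_m\ell_t^{k-1}$, and

$$
\|x_{s+1}-x_s\|\le C\kappa\eta\sigma_t\ell_t=o(1)\ell_t. \tag{5}
$$

By induction on $s$, these bounds hold throughout the block, and $\ell_s=(1+o(1))\ell_t$. If $\beta_1^N\le1/4$, then

$$
\|m_{t+N}\|\le(\beta_1^NC_m+C_1)\ell_t^{k-1}\le C_m\ell_{t+N}^{k-1}.
$$

This is the second part of (4) at time $t+N$.

Next, (3) gives

$$
w_{t+N,j}-w_{t,j}\le CN\eta\,a_t\ell_t^{2k-2}=CN\eta\,\sigma_t^2\ell_t^2\,W_t. \tag{6}
$$

Together with (4), this yields $H_s=(I+o(1))H_t$ on the block. Also $\hat m_s=(1+o(1))m_s$, because $s\ge c/\eta$.

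The identity $m_s-g_s=\frac{\beta_1}{1-\beta_1}(m_{s-1}-m_s)$ shows that $\sum_{s=t}^{t+N-1}(m_s-g_s)$ has norm at most $C\ell_t^{k-1}$. The block consists of whole epochs. By (H) and (5), each $\nabla L_i$ changes by $o(1)\ell_t^{k-1}$ within it. Consequently,

$$
x_{t+N}-x_t=-N\eta H_t\big(\nabla L(x_t)+E\big),\qquad \|E\|\le\big(C/N+Cu_0+o(1)\big)\ell_t^{k-1}.
$$

Choose $N,u_0,\eta_0$ so that $\|E\|\le\|\nabla L(x_t)\|/(4\kappa)$. The first-order decrease of $L$ over the block then lies between $\frac34$ and $\kappa+\frac14$ times $N\eta b_t\|\nabla L(x_t)\|^2$. The Taylor remainder is at most

$$
C\ell_t^{k-2}(N\eta\kappa b_t)^2\|\nabla L(x_t)\|^2=o(1)\,N\eta b_t\|\nabla L(x_t)\|^2 .
$$

Since $b_t\|\nabla L(x_t)\|^2\asymp\sigma_tL(x_t)$, we obtain

$$
cN\eta\sigma_t\le\log(\ell_t/\ell_{t+N})\le C\kappa N\eta\sigma_t. \tag{7}
$$

In particular, the first part of (4) persists.

**Step 3: Closing the induction.** By (3), $\log(b_{t+N}/b_t)\le CN\eta$. With (7), this gives

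$$
\sigma_{t+N}\le\sigma_t\exp\big(N\eta(C_2-c_2\sigma_t)\big).
$$

Take $S\ge2C_2/c_2$. If $\sigma_t\ge S/2$, then $\sigma_{t+N}\le\sigma_t$. Otherwise $\sigma_{t+N}\le(1+o(1))S/2$. In both cases the third part of (4) persists.

By (6) and the lower bound in (7),

$$
\log(W_{t+N}/W_t)\le CS(\ell_t^2-\ell_{t+N}^2).
$$

Summing over all blocks so far gives $W_{t+N}\le e^{CS}W_T$. On the other hand, $\min_jw_{t+N,j}\ge\min_jw_{T,j}\ge cW_T$. These constants do not depend on $\kappa$, so we may take $\kappa^2\ge e^{CS}/c$. This completes the induction.

**Step 4: The rate.** Now absorb $S,\kappa,N$ into the constants. For $t\ge T$ we have $W_t\asymp1/\eta$, and so $b_t\asymp\sqrt{\eta a_t}$. At the start of each block, (7) gives

$$
\ell_{t+N}^{2-k}-\ell_t^{2-k}\asymp N\eta b_t .
$$

Summing yields $\ell_t^{2-k}\asymp1+\eta^{3/2}\sum_{s\le t}\sqrt{a_s}$. Both sides are of order one for $t\le T$ and vary by bounded factors within blocks. The estimate therefore holds for all $t$.

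By (5) and (7), the path length of a block is at most $C(\ell_t-\ell_{t+N})$. Hence $x_t$ converges to a zero $x_\infty$, and $\|x_t-x_\infty\|\le C\ell_t$. The reverse inequality follows from (1) at block starts, and from (5) in between. Finally, $a_s=(\beta_2^{-s}-1)/(1-\beta_2)$. ∎

## Appendix B. Proof of the Speed Limits, Theorem 6.1

### B.1 Prerequisites

We use the classical sublevel estimate (see Carbery et al., 1999). If $q\ge1$ and a $C^q$ function $\phi$ satisfies $|\phi^{(q)}|\ge a>0$ on an interval, then

$$
\operatorname{Leb}\{|\phi|\le y\}\le C_q(y/a)^{1/q}. \tag{8}
$$

Cover $M$ by countably many open balls $B$ centered on $M$. Choose each so small that the following hold on the concentric ball $4B$:

- Every edge $l\to j$ of batch $i$ at the center satisfies $|\partial_l^{k-1}\partial_jL_i|\ge c$.
- Nearest points in $M$ exist and are unique, and $\|\nabla L_i(x)\|\le C\operatorname{dist}(x,M)^{k-1}$.
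- For $p,p'\in M$, the component of $p'-p$ normal to $T_pM$ has norm at most $C\|p'-p\|^2$.

Fix one such ball. From now on, edges are those at its center. It suffices to work on the event $\mathcal E$ that $x_t$ converges to some $x_\infty\in M\cap B$. On $\mathcal E$, both $\Delta_t$ and $g_t$ tend to zero. Constants may depend on $B$, the losses, the hyperparameters, the schedule and $u$. The threshold in "for large $t$" may be random.

Let $\mathcal F_t$ be generated by $\zeta_1,\dots,\zeta_t$ and $\xi_1,\dots,\xi_{t-1}$. It determines $x_t,m_t,v_t$ and $\Delta_t$. Put

$$
D_{t,j}=\sqrt{v_{t,j}}+\varepsilon,\qquad r_{t,j}=|m_{t,j}|/D_{t,j}.
$$

Then $|\Delta_{t,j}|\asymp\eta_tr_{t,j}$. Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $r_{t,j}\le C$. All schedules in the theorem are admissible.

### B.2 Two Lemmas

**Lemma B.1 (No Persistent Cancellation).** There are random variables $\theta_t\in(0,1]$ such that almost surely, for all large $t$ and all $N\ge1$,

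$$
\prod_{s=t}^{t+N-1}\theta_s\ge t^{-C}e^{-CN}. \tag{9}
$$

Almost surely on $\mathcal E$, for all large $t$,

$$
|g_{t+1,j}|\ge\theta_t|\Delta_{t,l}|^{k-1}\quad\text{for each edge }l\to j\text{ of batch }i_{t+1}, \tag{10}
$$

$$
|m_{t+1,j}|\ge\theta_t\big(|m_{t,j}|+|g_{t+1,j}|\big), \tag{11}
$$

$$
r_{t+1,j}\ge c\theta_tr_{t,j}>0,\qquad |\Delta_{t+1,j}|\ge c\theta_t|\Delta_{t,j}|. \tag{12}
$$

*Proof.* Call $t$ *local* if $x_t\in B$ and $\|\Delta_t\|$ is at most the radius of $B$. Let $\theta_t$ be the largest number in $[0,1]$ for which (11) holds for all $j$ and, if $t$ is local, (10) holds as well. It is $\mathcal F_{t+1}$-measurable.

At a local time, condition on $\mathcal F_t$ and on all coordinates of $\xi_t$ except $\xi_{t,l}$. As a function of $\xi_{t,l}$, the quantity $\partial_jL_{i_{t+1}}(x_{t+1})$ has $(k-1)$-st derivative of size at least $c|\Delta_{t,l}|^{k-1}$. By (8), inequality (10) with $y$ in place of $\theta_t$ fails with probability at most $Cy^{1/(k-1)}$.

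For (11), condition on $\mathcal F_t$ and $\xi_t$. Write $m_{t+1,j}=a+(1+\zeta_{t+1,j})b$, where $|a|\asymp|m_{t,j}|$ and $|b|\asymp|g_{t+1,j}|$. If $|a|\ge3|b|$, then $|m_{t+1,j}|\ge|a|/2$. Otherwise $|m_{t+1,j}|<y(|a|+|b|)$ has probability at most $4y/u$.

Thus $\mathbb P(\theta_t<y\mid\mathcal F_t)\le Cy^{1/(k-1)}$, and so $\mathbb E[\theta_t^{-1/k}\mid\mathcal F_t]\le C_0$. Markov's inequality gives

$$
\mathbb P\Big(\prod_{s=t}^{t+N-1}\theta_s^{-1/k}>t^2(2C_0)^N\Big)\le t^{-2}2^{-N}.
$$

Borel–Cantelli over the pairs $(t,N)$ proves (9).

Since $D_{t+1,j}\le D_{t,j}+|g_{t+1,j}|$, inequality (11) gives

$$
r_{t+1,j}\ge\theta_t\min(r_{t,j},1)\ge c\theta_tr_{t,j}.
$$

Admissibility gives the corresponding bound for $\Delta$.

It remains to prove positivity. Since $x_1\notin M$, on $\mathcal E$ some $m_{t,l}$ is nonzero. It stays nonzero, because (11) holds at all times. All large times are local, so (10), (11) and strong connectivity eventually make every coordinate nonzero. ∎

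Every vertex has an incoming and an outgoing edge. Hence on $\mathcal E$, for large $t$, (9) and (10) give

$$
\|\Delta_t\|\le t^C\|g_{t+1}\|^{\frac1{k-1}}\le Ct^C\operatorname{dist}(x_{t+1},M),\qquad
\min_j|g_{t+1,j}|\ge t^{-C}\min_l|\Delta_{t,l}|^{k-1}. \tag{13}
$$

The next lemma uses the familiar statistical device of coupling two models that are hard to distinguish.

**Lemma B.2 (The Flatter Direction Is Not Corrected).** Fix times $t<t'$ and positive numbers $R,R',\delta,G$, with $R$ below a small constant. Let $\mathcal B$ be the event that

- $x_t\in B$, $\operatorname{dist}(x_t,M)\le R$ and $\min_j|\Delta_{t,j}|\ge\delta$;
- $\|x_s-x_t\|\le R$ for $t\le s\le t'$, and $\min_j|g_{s,j}|\ge G$ for $t<s<t'$;
- $\operatorname{dist}(x_{t'},M)\le R'$.

Then

$$
\mathbb P(\mathcal B)\le C\left(\frac{(t'-t)R^k}{G}+\frac{R'+R^2}{\delta}\right).
$$

*Proof.* Condition on $\mathcal F_t$ and assume the first item. Let $p$ be the point of $M$ nearest to $x_t$, and take $\nu$ from (F1) at $p$. Define a second Adam run $\tilde x$ from the same state $(x_t,m_t,v_t)$. At times after $t$, it uses $\nabla P_{i,p}(x-p)$ in place of $\nabla L_i(x)$. These fields differ by at most $CR^k$ within distance $2R$ of $p$.

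For $\zeta$ uniform on $[-u,u]$, the laws of $(1+\zeta)a$ and $(1+\zeta)\tilde a$ have total variation distance at most $C|a-\tilde a|/|a|$. Use the same $\xi_s$ in both runs. As long as the runs agree, couple their next gradients maximally. Each run keeps its correct marginal law.

Suppose the runs agree up to $x_s$, that $\|x_s-p\|\le2R$, and that $\min_j|\partial_jL_{i_s}(x_s)|\ge G/2$. Then their gradients at time $s$ differ with conditional probability at most $CR^k/G$. The last two conditions hold on $\mathcal B$ for $t<s<t'$. Therefore

$$
\mathbb P(\mathcal B,\ \tilde x_{t'}\ne x_{t'}\mid\mathcal F_t)\le C(t'-t)R^k/G .
$$

On $\mathcal B$, the point of $M$ nearest to $x_{t'}$ is within $4R$ of $p$. So $|\langle x_{t'}-p,\nu\rangle|\le y$, where $y=R'+CR^2$. It remains to bound the probability of this inequality for $\tilde x_{t'}$.

Represent the second run with its own independent errors, and fix all of them except $\xi_t$. By (F1), translating $\tilde x_{t+1}$ by $s\nu$ changes no later gradient or step. It therefore translates $\tilde x_{t'}$ by $s\nu$. Thus the values of $\tilde x_{t+1}$ for which $|\langle\tilde x_{t'}-p,\nu\rangle|\le y$ meet each line parallel to $\nu$ in a set of length at most $2y$.

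The point $\tilde x_{t+1}$ is uniform on a box with sides $2u|\Delta_{t,j}|$. The projection of this box onto $\nu^\perp$ has area equal to the volume of the box times $\sum_j|\nu_j|/(2u|\Delta_{t,j}|)$. By Fubini's theorem, the probability is at most $\sqrt d\,y/(u\delta)$. ∎

### B.3 Proof of Part (i)

Work on $\mathcal E$ and suppose that $\operatorname{dist}(x_t,M)$ decays exponentially. Put

$$
\lambda=\limsup_t\|\Delta_t\|^{1/t},\qquad \Gamma=\lambda^{k-1}.
$$

By (13) we have $\lambda<1$, and by (9) and (12) we have $\lambda>0$. In this subsection, $\lesssim$ and $\gtrsim$ allow a random factor $e^{o(t)}$. Summing the steps gives $\|x_t-x_\infty\|\lesssim\lambda^t$, and hence $\|g_t\|\lesssim\Gamma^t$. If $\Gamma<\sqrt{\beta_2}$, each $\beta_2^{-t}v_{t,j}$ increases to a finite positive limit.

**Step 1: Almost surely $\|m_t\|\lesssim\Gamma^t$.** This is immediate if $\Gamma\ge\beta_1$. If $\Gamma<\beta_1$, then $\beta_1^{-t}m_t$ has a limit $\bar m$, and $\|m_t-\beta_1^t\bar m\|\lesssim\Gamma^t$. We show that the case $\bar m\ne0$ has probability zero.

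Define the deterministic sequence

$$
\alpha_t=\begin{cases}\eta_t\beta_1^t,&\varepsilon>0,\\ \eta_t\beta_1^t\beta_2^{-t/2},&\varepsilon=0.\end{cases}
$$

In the case considered, $\Delta_t/\alpha_t$ converges to a nonzero vector. So we may assume that $\alpha_t/\omega^t\to0$ for some fixed $\omega<1$, since otherwise the case cannot occur. At infinitely many deterministic times, $\alpha_t/\omega^t$ is at least as large as all its later values. At these times $\sum_{s\ge t}\alpha_s\le C\alpha_t$. Along them, define

$$
Y_t=x_t+\sum_{s\ge t}\frac{\alpha_s}{\alpha_t}(1+\xi_s)\Delta_t .
$$

In the case considered, $\|Y_t-x_\infty\|=o(\|\Delta_t\|)$. Hence $\|\nabla L_1(Y_t)\|=o(\|\Delta_t\|^{k-1})$.

Now condition on $\mathcal F_t$, with $x_t\in B$ and with $\Delta_t\ne0$ small enough that $Y_t\in4B$ for all values of the errors. Let $l$ index the largest coordinate of $\Delta_t$ in absolute value, and take an edge $l\to j$ of batch 1. Apply (8) to $\partial_jL_1(Y_t)$ as a function of $\xi_{t,l}$. This gives

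$$
\mathbb P\big(\|\nabla L_1(Y_t)\|\le y\|\Delta_t\|^{k-1}\mid\mathcal F_t\big)\le Cy^{1/(k-1)}.
$$

By Fatou's lemma, the case $\bar m\ne0$ has probability at most $Cy^{1/(k-1)}$ for every $y>0$. It is therefore null.

**Step 2: All coordinates take large steps at the same time.** Call coordinate $l$ *active* along a sequence of times if $|\Delta_{t,l}|\gtrsim\lambda^t$ along it. By the definition of $\lambda$, some coordinate is active along some sequence. Pass to a subsequence on which $(i_{t+1},\dots,i_{t+d})$ is constant.

By (12), a coordinate $l$ that is active along the times $t$ is also active along the times $t+1$. We claim the same for every $j$ with an edge $l\to j$ in batch $i_{t+1}$. By (10) and (11), $|m_{t+1,j}|\gtrsim\Gamma^t$. There are two cases.

- If $\varepsilon=0$ and $\Gamma\ge\sqrt{\beta_2}$, then $D_{t+1,j}\lesssim\Gamma^t$. Hence $|\Delta_{t+1,j}|\gtrsim\eta_{t+1}\gtrsim\eta_t\gtrsim|\Delta_{t,l}|$.
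- Otherwise $D_{t+1,j}/D_{t,l}$ has a finite positive limit. Step 1 gives $|m_{t+1,j}|\gtrsim|m_{t,l}|$, so again $|\Delta_{t+1,j}|\gtrsim|\Delta_{t,l}|$.

By strong connectivity, the active set grows at every step until it contains all coordinates. Thus $\min_j|\Delta_{t,j}|\gtrsim\lambda^t$ along an infinite sequence of times.

**Step 3: Applying Lemma B.2.** For $\gamma\in(0,1)$, put $t'=\lceil(1+\gamma)t\rceil$. Along the sequence from Step 2, (9), (12) and (13) give

$$
\min_{t<s<t'}\min_j|g_{s,j}|\gtrsim\Gamma^te^{-C_3\gamma t},
$$

where $C_3$ is deterministic and independent of $\gamma$. Choose a rational $\gamma$ with $\lambda e^{C_3\gamma}<1$. Then choose rationals $0<\lambda_-<\lambda<\lambda_+<1$ so close to $\lambda$ that

$$
\lambda_+^ke^{C_3\gamma}<\lambda_-^{k-1},\qquad \lambda_+^{1+\gamma}<\lambda_- . \tag{14}
$$

The event of Lemma B.2 then occurs for infinitely many $t$, with

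$$
R=\lambda_+^t,\qquad R'=\lambda_+^{(1+\gamma)t},\qquad \delta=\lambda_-^t,\qquad G=\lambda_-^{(k-1)t}e^{-C_3\gamma t}.
$$

For each fixed triple $(\gamma,\lambda_-,\lambda_+)$ satisfying (14), the lemma makes the probabilities of these events exponentially small in $t$. By Borel–Cantelli, almost surely only finitely many of them occur. There are countably many triples, so (i) follows. ∎

### B.4 Proof of Part (ii)

On $\mathcal E$, a constant learning rate forces $r_{t,j}\to0$ for every $j$. By Lemma 6.2, $v_t$ decays exponentially, and therefore so does $g_t$. By (13), so do $\Delta_t$ and $x_t-x_\infty$. Part (i) gives $\mathbb P(\mathcal E)=0$. ∎

### B.5 Proof of Part (iii)

The batch Hessians at the center of $B$ are positive semidefinite and irreducible. Their diagonal entries are therefore positive, so every $j\to j$ is an edge.

Since the schedule is nonincreasing, its constant $\rho$ is at most 1. Fix $\rho_1\in(\sqrt{\beta_2},\rho)$, take $r_*$ from Lemma 6.2, and put $h_{t,j}=\eta_t/D_{t,j}$. Call a time $s$ *quiet* for $j$ if $r_{s,j}\le r_*$. Work on $\mathcal E$.

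**Step 1: Quiet intervals are short.** Suppose that $t$ is large and $[t,t+N]$ is quiet for $j$. On this interval $D_{s,j}$ decreases, and $h_{s,j}\ge c(\rho/\rho_1)^{s-t}h_{t,j}$. By (10) and (11) for the edge $j\to j$,

$$
r_{s+1,j}\ge c\theta_s^2h_{s,j}r_{s,j}\qquad(t\le s<t+N).
$$

Multiplying these inequalities and using (9) gives

$$
r_*\ge r_{t,j}\,t^{-C}(ch_{t,j})^N(\rho/\rho_1)^{N(N-1)/2}.
$$

In particular, no quiet interval is infinite.

If the interval is maximal, then $r_{t-1,j}>r_*$, so $r_{t,j}\ge t^{-C}$ by (12). Put $\Lambda_{t,j}=\log t+\log^+(1/h_{t,j})$. The last display bounds $N$, and then (9) and (12) bound $r_{s,j}$:

$$
N\le C\Lambda_{t,j},\qquad r_{s,j}\ge e^{-C\Lambda_{t,j}}\quad(t\le s\le t+N). \tag{15}
$$

**Step 2: Fast convergence forces a fast schedule.** Suppose that $\operatorname{dist}(x_t,M)$ decays faster than every power of $t$. By (13), so does $\Delta_t$.

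For large $t$, let $s\le t$ be the last time that is not quiet for coordinate 1. By Step 1, $s\to\infty$ as $t\to\infty$. If $s\ge t/2$, then $\eta_t\le\eta_s\le C|\Delta_{s,1}|$. If $s<t/2$, then (15) gives $h_{s+1,1}\le e^{-ct}$. Since $D_{s+1,1}\le1$ eventually, in this case $\eta_t\le e^{-ct}$.

Hence $\eta_t=O(t^{-q})$ for every $q$. This is a deterministic property of the schedule. If it fails, the event in (iii) is null, so we assume that it holds.

**Step 3: Steps and gradients follow the schedule.** For every $a\in(0,1)$,

$$
\|x_t-x_\infty\|\le C\sum_{s\ge t}\eta_s\le C\eta_t^{1-a}\sum_{s\ge1}\eta_s^a=O(\eta_t^{1-a}).
$$

The same bound holds for $\|g_t\|$. Since $\eta_s\le C\rho^{-(t-s)}\eta_t$ for $s\le t$, and $\beta_2<\rho^2$, it also holds for $\sqrt{v_{t,j}}$.

Thus $\Lambda_{t,j}=o(\log(1/\eta_t))$. Every large time is either not quiet or lies in a maximal quiet interval with a large starting time. By (15), the monotonicity of the schedule, and (13),

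$$
\min_j|\Delta_{t,j}|\ge\eta_t^{1+o(1)},\qquad \min_j|g_{t+1,j}|\ge\eta_t^{1+o(1)}.
$$

**Step 4: Applying Lemma B.2.** For large $t$, let $t'$ be the first time with $\eta_{t'}\le\eta_t^{3/2}$. Since $\eta_{t'-1}>\eta_t^{3/2}$ and the schedule decays faster than every power, $t'\le\eta_t^{-0.1}$ eventually. By Step 3, the event of Lemma B.2 holds for all large $t$, with

$$
R=\eta_t^{0.9},\qquad R'=\eta_t^{1.4},\qquad \delta=\eta_t^{1.1},\qquad G=\eta_t^{1.6}.
$$

The lemma bounds its probability by $C\eta_t^{0.1}$, which tends to zero. Fatou's lemma proves (iii). ∎

## Appendix C. Proof of the Dichotomy, Theorem 4.1

Translate so that $M$ is a linear subspace. The losses factor through the projection onto $M^\perp$. On $M^\perp$, the function $L$ is convex with a unique minimizer, so its sublevel sets there are compact.

**Isotropic case.** Degeneracy forces $k\ge4$. On each sublevel set, $L\asymp\operatorname{dist}(\cdot,M)^k$. Taylor's theorem gives the two upper bounds in (H). Convexity gives $\|\nabla L\|\ge L/\operatorname{dist}(\cdot,M)$, which is the lower bound.

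A coordinate on which no $L_i$ depends never moves and can be deleted. For every other $j$, analyticity shows that some $\partial_jL_i(x_1)$ is nonzero for almost every $x_1$. Theorem 5.1 now gives (i).

**Anisotropic case.** The form $\sum_iP_i$ vanishes at some unit vector $\nu\in M^\perp$, since otherwise the problem would be isotropic. Each $P_i$ is then a convex function that vanishes on $\mathbb R\nu$, so it is invariant along $\nu$. This proves (F1) in all orthonormal coordinates.

For an orthogonal matrix $Q$ and $j\ne l$,

$$
\partial_l^{k-1}\partial_j(P_i\circ Q)=(k-1)!\,\langle\nabla P_i(Qe_l),Qe_j\rangle .
$$

Suppose this analytic function of $Q$ vanished on a whole component of the orthogonal group. Then $\nabla P_i$ would be normal to the unit sphere everywhere, so $P_i$ would be constant on the sphere. That is impossible, because $P_i(\nu)=0$ and $P_i\ne0$. Hence, for almost every $Q$, all edges between distinct vertices are present and (F2) holds. Work in such coordinates.

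By (F2), no coordinate axis lies in $M$. Varying $\xi_{t,l}$ for the largest coordinate $l$ of $\Delta_t$ therefore gives

$$
\mathbb P\big(\operatorname{dist}(x_{t+1},M)<t^{-2}\|\Delta_t\|\mid\mathcal F_t\big)\le Ct^{-2}.
$$

So almost surely $\|\Delta_t\|\le t^2\operatorname{dist}(x_{t+1},M)$ for large $t$.

The Łojasiewicz inequality for an isolated zero of an analytic function, applied on $M^\perp$, gives $L\ge c\operatorname{dist}(\cdot,M)^b$ near $M$ for some finite $b$. Suppose that $L(x_t)$ decays exponentially, or faster than every power of $t$. Then $\operatorname{dist}(x_t,M)$ does the same. The steps are summable, so $x_t$ converges to a point of $M$. Parts (i) and (iii) of Theorem 6.1 now give the two rate statements.

Finally, suppose that $\varepsilon=0$, the learning rate is constant, and $x_t$ converges. Lemma 6.2 gives $g_t\to0$. Every batch occurs infinitely often, so the limit is a critical point of every $L_i$. By convexity it lies in $M$. By Theorem 6.1(ii), this has probability zero. ∎
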